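# Option Discovery without a Candidate Set in Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learning agent builds options from tasks it has solved, in the hope that they will serve on tasks it has not. How many tasks does it need to see? The existing analysis selects options from a candidate set, and if every option is a candidate, its bound grows linearly with the number of states. We show that neither the candidate set nor this dependence is necessary. When tasks share their dynamics, any set of $K$ state–option pairs that is optimal on $\tilde O\big(K\ln A/((1-\gamma)\epsilon p)\big)$ sampled tasks is $\epsilon$-optimal from the start state, in normalized value, on all but a fraction $p$ of future tasks. When dynamics vary, the number of tasks is governed by a one-step measure $\rho$ of that variation, and its dependence on accuracy changes at $\gamma\rho=1$ and again at $\gamma^2\rho=1$. We prove lower bounds that match in all three regimes up to logarithmic factors.

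## 1. Introduction

An agent that faces many related problems should be able to carry useful behavior from one to the next. In reinforcement learning (RL), such behavior is often stored as options (Sutton et al., 1999). Discovery methods commonly assemble options, state by state, from the policies of solved tasks (Thrun & Schwartz, 1995; Pickett & Barto, 2002). An option built this way is a table as large as the state space, so one would expect it to overfit those tasks.

Brunskill & Li (2014) put option transfer on a formal footing. They bounded the cost of learning a new task by a sum over state–option pairs, which makes the number of pairs, $K$, the quantity to keep small. They also showed that about $p^{-1}K\ln|\mathcal O^*|$ tasks suffice to select good options from a candidate set $\mathcal O^*$, where $p$ is the probability of the failures to be detected. Their analysis relies on $\mathcal O^*$ being of limited size, although their discovery algorithm uses no such set. With $S$ states, $A$ actions and all options as candidates, the bound becomes $p^{-1}KS\ln A$.

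We ask how many tasks are needed when the state space is arbitrarily large and the options are unrestricted. It is not obvious that this number is finite.

This paper makes three contributions. First, we show that every option set has a short random summary, of length independent of $S$, from which its quality on a task can be judged. Second, we use the summary to bound the number of tasks needed by any discovery method that fits its training tasks. The bound covers differences in both rewards and transitions. Third, we prove a matching lower bound, which holds even if the learner may return far more than $K$ pairs.

## 2. Background and Setting

A task is a Markov decision process (MDP) $M=\langle\mathcal S,\mathcal A,P_M,R_M,\gamma\rangle$ with rewards in $[0,1]$. The tasks in a family $\mathcal M$ share a finite state set, $A\ge2$ actions, a start state $s_0$ and a discount $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. **All values are multiplied by $1-\gamma$**, so the optimal values $V_M^*$ and $Q_M^*$ lie in $[0,1]$.

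An option $o$ has an initiation state $s_o$, a policy $\pi_o:\mathcal S\to\mathcal A$ and a possibly empty termination set. It takes at least one step and runs until it arrives in its termination set. An option with several initiation states is counted once for each.

A *library* $\mathcal O$ is a set of options in which $s_0$, and every termination state, is the initiation state of some member. Its size is thus its number of state–option pairs. We call its initiation states *hubs*.

Let $V_M^{\mathcal O}(s)$ be the best value attainable from hub $s$ by chaining options of $\mathcal O$. The *loss* of the library is
$$\ell_M(\mathcal O,s)=V_M^*(s)-V_M^{\mathcal O}(s),\qquad \ell_M(\mathcal O)=\ell_M(\mathcal O,s_0).$$

**Definition 1** *The* spread *of a family $\mathcal M$ is*
$$\max_{s,a}\ \sum_{s'}\ \sup_{M\in\mathcal M}P_M(s'|s,a).$$

The spread is $1$ exactly when all tasks share their dynamics, and it never exceeds the largest number of possible successors of a state–action pair. It places no restriction on rewards. Its logarithm is the maximal leakage (Issa et al., 2020) about the task in one transition.

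Throughout, $\rho\ge1$ is an upper bound on the spread, and $0\le\epsilon_0<\epsilon\le1$ are a promised loss and a target loss. We write
$$\Delta=\epsilon-\epsilon_0,\qquad \beta=\max\Big\{1,\frac{\ln\rho}{\ln(1/\gamma)}\Big\},\qquad \Psi=\frac{\max\{\epsilon^{2-\beta},\Delta^{2-\beta}\}}{\Delta^2},\qquad\lambda=\ln\frac8\Delta .$$
Proofs follow the references.

## 3. Short Summaries of Option Sets

A library with $K$ pairs can take about $KS\ln A$ bits to write down, and it can express exponentially many policies. This section shows that far fewer bits suffice to distinguish $\ell_M(\mathcal O)\le\epsilon_0$ from $\ell_M(\mathcal O)>\epsilon$. The summary is used only in the analysis.

### 3.1. Constructing the Summary

For the upper bounds we may enlarge $\rho$ so that $\rho=\gamma^{-\beta}$. Let $P_0(s'|s,a)$ be proportional to $\sup_MP_M(s'|s,a)$. Then $P_M\le\rho P_0$ for every $M\in\mathcal M$.

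A *tape* is an infinite sequence of independent tables. Each table holds one draw from $P_0(\cdot|s,a)$ for every $(s,a)$.

Let $h$ be the least integer with $\gamma^h\le\Delta/4$. A *rollout* of $o$ follows it from $s_o$ until it terminates, but is *cut* if it has not terminated after $h$ steps. Let $L_0(o)$ be its expected length under $P_0$. For an error level $\zeta\in(0,1)$, let $b$ be the least odd integer at least $8\ln(2K/\zeta)$, and set
$$B=8^\beta\Delta^2\Psi,\qquad n_0=10^6\beta^2\lambda^3HB/\Delta^2,\qquad m_o=\lceil n_0/L_0(o)\rceil .$$
Short options therefore receive many rollouts, and long options receive few.

**Algorithm 1** Summary of a Library

```
Input: a library O and a tape
Put s0 in a queue
while the queue is not empty do
    Remove the first hub s
    for each option o initiated at s do
        for each of b batches do
            for each of m_o rollouts do
                Roll out o, using the next unused table at each step
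                Write its actions, then STOP or CUT
                if it stopped at a hub never queued before, queue that hub
            Write END-BATCH
        Write END-OPTION
    Write END-HUB
```

The output is a string over $A+5$ symbols and names no states. Together with the tape, it determines every simulated state, including every queued hub.

### 3.2. Testing a Task against the Summary

Given a task $M$, define the positive cost
$$c(s,a)=\tfrac12\big[V_M^*(s)-Q_M^*(s,a)+(1-\gamma)\epsilon\big].$$
Let $U(s)$ be the least expected discounted cost of chaining options from hub $s$ in $M$, where the whole process ends at the first cut.

**Lemma 1** *At every hub, $0<U(s)\le1$ and*
$$\tfrac12\big(\ell_M(\mathcal O,s)+\epsilon\big)-\Delta/4\ \le\ U(s)\ \le\ \tfrac12\big(\ell_M(\mathcal O,s)+\epsilon\big).$$

Consider a rollout $x_0,a_0,\dots,x_\tau$. Write $c_t=c(x_t,a_t)$ and
$$w_t=\prod_{u<t}\frac{P_M(x_{u+1}|x_u,a_u)}{P_0(x_{u+1}|x_u,a_u)}\le\rho^t .$$
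Let $z=x_\tau$ if the option terminated, and $z=\bot$ if it was cut. For a function $W$ on hubs, extended by $W(\bot)=0$, put
$$Y(W)=\sum_{t<\tau}\gamma^tw_tc_t+\gamma^\tau w_\tau W(z).$$
Let $Q_o$ be the mean of $Y(U)$ for a rollout of $o$ under $P_0$. The Bellman equation reads $U(s)=\min_{o:s_o=s}Q_o$.

Let $\hat{\mathcal B}_oW$ be the median, over the $b$ batches of $o$, of the batch average of $Y(W)$. On the queued hubs define
$$\hat{\mathcal B}W(s)=\min_{o:s_o=s}\hat{\mathcal B}_oW .$$

**Definition 2** *A summary* accepts *$M$ if some positive function $W$ on the queued hubs satisfies $\hat{\mathcal B}W\le W$ and $W(s_0)\le\epsilon-3\Delta/8$. Otherwise it* rejects *$M$.*

This test depends only on the tape, the string and $M$. To analyze it, we bracket $U$ between two slightly curved copies of itself. Set
$$\theta=\frac{\Delta}{24\epsilon},\qquad\phi(u)=3u-u^2,\qquad f_\pm(u)=u\pm\theta\phi(u),\qquad W^\pm=f_\pm(U).$$
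The curvature gives each option a margin that grows with the variance of its rollouts. This is why $n_0$ needs only one factor of $H$, however many options a policy chains together.

**Lemma 2** *For every option $o$, a batch average of $Y(W^+)$ exceeds $f_+(Q_o)$ with probability at most $1/4$. Likewise, a batch average of $Y(W^-)$ falls below $f_-(Q_o)$ with probability at most $1/4$.*

**Lemma 3** *If $W$ and $W'$ are positive, $\hat{\mathcal B}W\le W$ and $\hat{\mathcal B}W'\ge W'$, then $W'\le W$.*

These lemmas give the main result of the section.

**Theorem 1** *Fix a library $\mathcal O$ of size at most $K$. Its summary has expected length at most $10Kbn_0$. For each $M\in\mathcal M$, with probability at least $1-\zeta$ over the tape, the summary accepts $M$ if $\ell_M(\mathcal O)\le\epsilon_0$ and rejects $M$ if $\ell_M(\mathcal O)>\epsilon$.*

## 4. Lifelong RL without a Candidate Set

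### 4.1. Setup

Training tasks $M_1,\dots,M_T$ are drawn independently from an unknown distribution $\nu$ on $\mathcal M$. Since we are counting tasks, we let the learner see their models. We say that $\mathcal M$ is *$(K,\epsilon_0)$-coverable* if some library of size at most $K$ has loss at most $\epsilon_0$ on every task in $\mathcal M$.

**Definition 3** *The* task complexity *$T^*$ is the least $T$ for which some algorithm has the following guarantee. For every finite state space, every $(K,\epsilon_0)$-coverable family of spread at most $\rho$, and every $\nu$, it returns with probability at least $1/2$ a library of size at most $K$ satisfying $\nu\{M:\ell_M(\mathcal O)>\epsilon\}\le p$.*

### 4.2. Task Complexity

Once the tape is fixed, the short strings form a small candidate set, chosen independently of the training tasks. A union bound over these strings gives the following.

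**Theorem 2** *There is an absolute constant $C$ with the following property. Suppose $\mathcal M$ has spread at most $\rho$, and*
$$pT\ \ge\ C^\beta KH\Psi\,\lambda^3\ln A\,\ln(2KT)+2\ln\frac2\delta. \tag{1}$$
*Then, with probability at least $1-\delta$, every library of size at most $K$ with loss at most $\epsilon_0$ on all training tasks satisfies $\nu\{M:\ell_M(\mathcal O)>\epsilon\}\le p$.*

The theorem holds for all such libraries at once, so it does not matter how the library was found. The learner need not know $P_0$.

Brunskill & Li (2014) require near-optimality at every hub. The next result covers that convention, as well as families that contain several unrelated kinds of dynamics.

**Corollary 1** *(a) Theorem 2 holds with $\max_s\ell_M(\mathcal O,s)$ in place of $\ell_M(\mathcal O)$, if $2K\ln(S+1)$ is added to the right side of (1).*

*(b) Theorem 2 holds for a union of $r$ families, each of spread at most $\rho$, if the first term on the right side of (1) is multiplied by $r$.*

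Estimated models also suffice. Suppose they give every library's loss to within $\Delta/4$. In a coverable family, some library of size at most $K$ then has estimated training losses at most $\epsilon_0+\Delta/4$. Any such library has true training losses at most $\epsilon_0+\Delta/2$, so Theorem 2 applies with half the gap.

As an example, the tasks in the four-room experiment of Brunskill & Li (2014) share their dynamics, so $\beta=1$. If the probability that a move succeeds ranged over $[0.75,0.85]$, the spread would be at most $1.1$. At their discount of $0.9$, this still gives $\beta=1$.

## 5. Lower Bounds

Each polynomial factor in (1) is necessary, and allowing a larger output library does not help.

**Theorem 3** *Let $\epsilon\le2^{-9}$, $p\le1/4$ and $K'\ge K$. Suppose*
$$T\le 2^{-22\beta}\,KH\Psi\ln A\,/\,p .$$
*For every algorithm that returns a library of size at most $K'$, there are a $(K,\epsilon_0)$-coverable family of spread at most $\rho$ and a distribution $\nu$ on it for which, with probability at least $2/3$, the returned library satisfies $\nu\{M:\ell_M(\mathcal O)>\epsilon\}>p$.*

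Together, Theorems 2 and 3 answer our question. In this range of $\epsilon$ and $p$,
$$T^*=\tilde\Theta\Big(\frac{K\ln A}{(1-\gamma)\,p}\,\Psi\Big),$$
where the notation hides logarithms and constants of the form $C^{\pm\beta}$. The factor $\Psi$ has three regimes.

| Variation in dynamics | $\Psi$ | $\Psi$ when $\epsilon_0=0$ |
|---|---|---|
| $\rho\le1/\gamma$ | $\epsilon/\Delta^2$ | $\epsilon^{-1}$ |
| $1/\gamma\le\rho\le1/\gamma^2$ | $\epsilon^{2-\beta}/\Delta^2$ | $\epsilon^{-\beta}$ |
| $\rho\ge1/\gamma^2$ | $\Delta^{-\beta}$ | $\epsilon^{-\beta}$ |

Intuitively, after $t$ steps the tasks can have separated into $\rho^t$ groups that visit different states, and an option can treat each group differently. The value still at stake is $\gamma^t$. In the first regime, discounting outweighs the separation, and the hardest problems sit at the start state. In the second they sit at the depth where $\gamma^t\approx\epsilon$, and in the third at the depth where $\gamma^t\approx\Delta$.

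It matters that $K$ counts state–option pairs. No bound like (1) holds if an option that can start anywhere is counted only once.

**Proposition 1** *Let $A=4$. There is a random choice of $(\mathcal M,\nu)$, with shared deterministic dynamics, such that two options that can start anywhere always achieve zero loss on $\mathcal M$. Yet any algorithm that sees at most $2^H/8$ tasks and returns two such options has loss at least $1/8$ on a new task with probability at least $3/8$.*

## 6. Related Work

The closest result is Lemma 3 of Brunskill & Li (2014), discussed above. Their earlier work (Brunskill & Li, 2013) assumes finitely many distinct tasks. Ge et al. (2025) learn committees of policies under a coverage criterion like ours. Their value guarantee assumes shared dynamics and rewards that are Lipschitz in a task parameter, and committee members are not chained. Rimon et al. (2022) also exploit a low-dimensional task parameter. Schnitzer et al. (2026) use sampled tasks to certify a given policy.

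For a single policy, some bounds without $S$ are known. Even-Dar et al. (2009) obtain such regret bounds for changing rewards under fixed, mixing dynamics. Tamar et al. (2022) bound the expected excess cost of a regularized policy when history probabilities have bounded ratios across tasks. They also show that empirical risk minimization can otherwise need exponentially many tasks. We know of no earlier bound independent of $S$ for unrestricted options that are recombined separately in each task, nor of a matching lower bound.

Our tools have several sources. The tape follows the reusable trajectories of Kearns et al. (1999) and the fixed scenarios of Ng & Jordan (2000). Proving generalization through a short randomized description follows Schapire et al. (1998) and the Occam bound of Blumer et al. (1987). Kremer et al. (1999) relate such descriptions to VC dimension.

The estimator combines per-decision importance sampling (Precup et al., 2000) with the median of means (Nemirovsky & Yudin, 1983). The quadratic $\phi$ plays the role of the total-variance arguments of Lattimore & Hutter (2012) and Azar et al. (2013). Bracketing a Bellman solution is a standard device; see Zurek & Chen (2026) for recent sharp single-task bounds. Finally, an exponent that compares a branching factor with $\gamma^{-2}$ appears in open-loop planning (Bubeck & Munos, 2010).

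## 7. Future Work and Conclusions

Several questions remain. Our results count tasks: they do not make a good library easy to compute, and the experience needed within each training task may still grow with $S$. Our constants are too large to be informative in small domains, and the two bounds differ by logarithms and a factor exponential in $\beta$. The hard instances have very many states, so the exact rate for moderate $S$ is open.

We have shown that unrestricted options generalize across tasks at a rate that does not depend on the size of the state space. That rate is set by the number of state–option pairs, the horizon, and how quickly the tasks' dynamics separate relative to discounting. Thus the count that Brunskill & Li (2014) used to bound learning within a task also governs how many tasks discovery needs.

## 8. Further Details for Section 3

Since $\gamma\ge1/2$ and $\beta\ge1$, we have
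$$\gamma^h>\Delta/8,\qquad h/H\le h\ln(1/\gamma)\le\lambda,\qquad 1-1/\rho=1-\gamma^\beta\le\beta/H. \tag{2}$$
Also $\lambda\ge2$ and $\theta\le1/24$. On $[0,1]$ we have $0\le\phi(u)\le\min\{2,3u\}$. The maps $f_\pm$ are increasing and $\tfrac98$-Lipschitz there, and they vanish at $0$.

### 8.1. Proof of Lemma 1

For any policy $\pi$, possibly history-dependent, and any state $s$, telescoping gives
$$\mathbf E^\pi\sum_{t\ge0}\gamma^tc_t=\tfrac12\big(V_M^*(s)-V_M^\pi(s)+\epsilon\big)\le1. \tag{3}$$
Costs are positive, so ending the process at the first cut can only lower the total, and it leaves the total positive. The first cut occurs at time $h$ or later. By (3), the expected cost it removes is at most $\gamma^h\le\Delta/4$. Minimizing over ways of chaining options proves the lemma. □

### 8.2. Proof of Lemma 2

Fix $o$. Write $\mathbf E_0$ and $\mathbf E_M$ for expectations over a rollout under $P_0$ and $P_M$. Write $\mathbf E_t$ and $\mathrm{Var}_t$ for moments under $P_M$ given the rollout up to $x_t$. Let $L_0=\mathbf E_0\tau$ and $L_M=\mathbf E_M\tau$.

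Define $U_\tau=U(z)$ and, for $t<\tau$, $U_t=c_t+\gamma\mathbf E_tU_{t+1}$. Then $U_0=Q_o$, and $U_t\in[0,1]$ by (3).

*Step 1: the margin.* For $t<\tau$, put $\mu_t=\mathbf E_tU_{t+1}$ and
$$v_t=\mathrm{Var}_t(U_{t+1})+(1-\gamma)\mu_t^2,\qquad d_t=\phi(U_t)-\gamma\mathbf E_t\phi(U_{t+1}).$$
Expanding $\phi$ and using $U_t-\gamma\mu_t=c_t$,
$$d_t=3c_t-c_t(U_t+\gamma\mu_t)+\gamma v_t\ \ge\ c_t+\gamma v_t. \tag{4}$$
Telescoping gives, on $\{u<\tau\}$,
$$\mathbf E_u\sum_{u\le t<\tau}\gamma^{t-u}d_t\le\phi(U_u)\le2. \tag{5}$$

Let $\bar d=\mathbf E_M\sum_{t<\tau}\gamma^td_t$. By concavity, $1-\gamma^\tau\ge(\tau/h)(1-\gamma^h)\ge\tau/(2h)$. Since $d_t\ge c_t\ge(1-\gamma)\epsilon/2$,
$$\bar d\ \ge\ \frac\epsilon2\,\mathbf E_M(1-\gamma^\tau)\ \ge\ \frac{\epsilon L_M}{4\lambda H}. \tag{6}$$

Because $P_0\ge P_M/\rho$, the two kernels are within $\beta/H$ in total variation, by (2). Couple the two rollouts step by step. They separate with probability at most $\beta L_M/H$, so
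$$L_0\le L_M+h\beta L_M/H\le2\beta\lambda L_M .$$
With (6), this gives
$$\bar d\ge\frac{\epsilon L_0}{8\beta\lambda^2H}. \tag{7}$$

*Step 2: a weighted sum.* For $0\le t\le h$,
$$(\gamma^2\rho)^t\le B(1+\gamma^t/\epsilon). \tag{8}$$
Indeed, the left side is $y^{2-\beta}$ with $y=\gamma^t>\Delta/8$. If $y\le\epsilon$, it is at most $\max\{\epsilon^{2-\beta},(\Delta/8)^{2-\beta}\}\le B$. If $y>\epsilon$, it is at most $y\epsilon^{1-\beta}\le By/\epsilon$.

Next, $1-\gamma^t=(1-\gamma)\sum_{u=1}^t\gamma^{t-u}$. Exchanging sums and applying (5) and (6),
$$\mathbf E_M\sum_{t<\tau}(1-\gamma^t)d_t\le\frac{2L_M}{H}\le\frac{8\lambda\bar d}{\epsilon}.$$
Hence
$$\Sigma:=B\,\mathbf E_M\sum_{t<\tau}(1+\gamma^t/\epsilon)\,d_t\ \le\ B\Big(\bar d+\frac{8\lambda\bar d}\epsilon+\frac{\bar d}\epsilon\Big)\ \le\ \frac{9\lambda B\bar d}{\epsilon}. \tag{9}$$

*Step 3: a decomposition.* Fix a sign and let $F_t=f_\pm(U_t)$. Then $F_\tau=W^\pm(z)$ and $F_t=c_t\pm\theta d_t+\gamma\mathbf E_tF_{t+1}$. Telescoping $\gamma^tw_tF_t$ gives
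$$Y(W^\pm)=f_\pm(Q_o)\mp\theta Z+X,$$
where
$$Z=\sum_{t<\tau}\gamma^tw_td_t,\qquad X=\sum_{t<\tau}\gamma^{t+1}\big(w_{t+1}F_{t+1}-w_t\mathbf E_tF_{t+1}\big).$$
Under $P_0$, the terms of $X$ are martingale differences, and $\mathbf E_0Z=\bar d$. So $Y(W^\pm)$ has mean $f_\pm(Q_o)\mp\theta\bar d$.

*Step 4: the variance.* Since $w_{t+1}\le\rho w_t$, the conditional second moment under $P_0$ of the $t$-th term of $X$ is at most
$$\gamma^{2t+2}w_t^2\big[\rho\,\mathbf E_tF_{t+1}^2-(\mathbf E_tF_{t+1})^2\big].$$
The bracket equals $\rho\big[\mathrm{Var}_t(F_{t+1})+(1-1/\rho)(\mathbf E_tF_{t+1})^2\big]$. By (2) and the Lipschitz bound on $f_\pm$, this is at most $2\rho\beta v_t$.

Use one factor $w_t$ to change measure, and bound the other by $\rho^t$. By (8), and since (4) gives $v_t\le2d_t$,
$$\mathbf E_0X^2\le2\beta\,\mathbf E_M\sum_{t<\tau}(\gamma^2\rho)^{t+1}v_t\le4\beta\Sigma .$$

For $Z$, (5) shows that $\sum_{t\le u<\tau}\gamma^uw_ud_u$ has conditional mean at most $2\gamma^tw_t$ under $P_0$. Therefore
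$$\mathbf E_0Z^2\le2\,\mathbf E_0\sum_{t<\tau}\gamma^tw_td_t\sum_{t\le u<\tau}\gamma^uw_ud_u\le4\,\mathbf E_M\sum_{t<\tau}(\gamma^2\rho)^td_t\le4\Sigma .$$
By (9), the variance of $Y(W^\pm)$ is thus at most $4(1+\theta)^2\beta\Sigma\le40\beta\lambda B\bar d/\epsilon$.

*Step 5: conclusion.* Either event in the lemma requires the batch average to deviate from its mean by more than $\theta\bar d$. By Chebyshev's inequality and (7), this has probability at most
$$\frac{40\beta\lambda B}{m_o\theta^2\epsilon\bar d}\le\frac{320\,\beta^2\lambda^3HB}{m_oL_0\,(\theta\epsilon)^2}\le\frac{320\cdot24^2}{10^6}<\frac14 .\qquad\square$$

### 8.3. Proof of Lemma 3

Each $Y(W)$ is nondecreasing in $W$. Since $w_0=1$ and $c_0\ge(1-\gamma)\epsilon/2$, for $\alpha>1$ we also have
$$Y(\alpha W)\le\alpha Y(W)-(\alpha-1)(1-\gamma)\epsilon/2 .$$
Both properties pass to averages, medians and minima.

Suppose $\alpha=\max_sW'(s)/W(s)>1$. At a maximizing hub $s$,
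$$W'(s)\le\hat{\mathcal B}W'(s)\le\hat{\mathcal B}(\alpha W)(s)<\alpha\hat{\mathcal B}W(s)\le\alpha W(s)=W'(s),$$
a contradiction. □

### 8.4. Proof of Theorem 1

Each option is processed at most once and uses fresh tables. Given the past, its rollouts are therefore independent rollouts under $P_0$.

A batch has at most $n_0+h\le2n_0$ expected steps. The string has at most five symbols per step, which gives the length bound.

The functions $W^\pm$ do not depend on the tape. By Lemma 2 and Hoeffding's inequality, each of
$$\hat{\mathcal B}_oW^+\le f_+(Q_o),\qquad\hat{\mathcal B}_oW^-\ge f_-(Q_o)$$
fails with probability at most $e^{-b/8}$. With probability at least $1-2Ke^{-b/8}\ge1-\zeta$, both hold for all processed options. Since $f_\pm$ are increasing, taking minima gives $\hat{\mathcal B}W^+\le W^+$ and $\hat{\mathcal B}W^-\ge W^-$ on the queued hubs. Both functions are positive.

If $\ell_M(\mathcal O)\le\epsilon_0$, Lemma 1 gives
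$$W^+(s_0)\le(1+3\theta)(\epsilon-\Delta/2)\le\epsilon-3\Delta/8,$$
so $W^+$ witnesses acceptance.

If $\ell_M(\mathcal O)>\epsilon$, then by Lemmas 1 and 3, every positive $W$ with $\hat{\mathcal B}W\le W$ satisfies
$$W(s_0)\ge W^-(s_0)>(1-3\theta)(\epsilon-\Delta/4)\ge\epsilon-3\Delta/8,$$
so $M$ is rejected. □

## 9. Further Details for Section 4

### 9.1. Proof of Theorem 2

Set $\zeta=1/(16T)$ and $\Lambda=40Kbn_0$. Draw a tape independently of the training tasks. A string that does not parse as a summary rejects every task.

Call a string *misleading* if it accepts all training tasks but rejects a set of $\nu$-measure greater than $p/2$. There are at most $(A+6)^\Lambda$ strings of length at most $\Lambda$. So, for every tape, the probability that one of them is misleading is at most $(A+6)^\Lambda e^{-pT/2}$.

Now fix a training sample for which the theorem's conclusion fails. Fix an offending library $\mathcal O$ and let $E=\{M:\ell_M(\mathcal O)>\epsilon\}$, so $\nu(E)>p$. By Theorem 1, a union bound and Markov's inequality, the summary of $\mathcal O$:

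- is longer than $\Lambda$ with probability at most $1/4$;
- rejects some training task with probability at most $T\zeta=1/16$;
- accepts at least half of the measure of $E$ with probability at most $2\zeta\le1/8$.

With probability at least $1/2$ over the tape, it is therefore a misleading string of length at most $\Lambda$. Hence the conclusion fails with probability at most $2(A+6)^\Lambda e^{-pT/2}$.

Finally, $b=O(\ln(2KT))$ and $n_0=10^6\beta^28^\beta\lambda^3H\Psi$. For a large enough absolute constant $C$, (1) makes this probability at most $\delta$. □

### 9.2. Proof of Corollary 1

(a) Attach the list of hubs to the summary, and queue all of them initially. This multiplies the number of summaries by at most $(S+1)^K$. In Definition 2, require $W\le\epsilon-3\Delta/8$ at every hub. The last two paragraphs of Section 8.4 apply at each hub, and Section 9.1 is otherwise unchanged.

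(b) Assign each task to one of the $r$ families. Concatenate $r$ summaries, each using its own reference kernel and tape. A summary ends when its queue empties, so the pieces can be recovered. Test each task against the piece for its family. The expected length grows by a factor of $r$, and the error probability for each task is unchanged. □

## 10. Further Details for Section 5

### 10.1. Proof of Theorem 3

The idea is to hide many independent coordinates, each revealed only by its own tasks, in such a way that $K$ options can serve all of them.

*Parameters.* Choose $\eta\in\{\Delta,\epsilon\}$ with $\Psi=\eta^{2-\beta}/\Delta^2$.

- If $\beta=1$, set $t_0=0$ and $\xi=1/(512\eta)$.
- If $\beta>1$, so that $\rho=\gamma^{-\beta}$, set $\xi=1$ and let $t_0$ be the largest integer with $\gamma^{t_0}\ge512\eta$.

Let $n=\lceil\xi\rho^{t_0}\rceil$. In both cases,
$$\xi\ge1,\qquad\gamma^{t_0}/\xi\ge512\eta,\qquad n\ge(1024\eta)^{-\beta}. \tag{10}$$

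Let $m$ be the largest odd integer at most $\max\{1,\eta^2/(12\Delta^2)\}$, so $m\ge\eta^2/(36\Delta^2)$. Put
$$h_0=\lceil H\rceil,\qquad k=h_0\lfloor\log_2A\rfloor,\qquad J=\lceil144K'/\Delta^2\rceil,\qquad N=Knkm .$$
Since $k\ge\frac12H\ln A$, the hypothesis implies $T\le N/(32p)$.

*Dynamics.* A state records the entire history up to absorption. The dynamics depend on a *type* $u\in[n]$ and run in four stages.

1. The first transition displays independent uniform signs $x_{j,y}$, for $0\le j\le m$ and $y\in[J]$. It also displays an independent uniform ordering of $[n]$.
2. The next action is recorded as a sign $z_0$.
3. Starting with all of $[n]$ alive, there are $t_0$ elimination steps. In each, every living element other than $u$ survives independently with probability $1/\rho$. The element $u$, if alive, survives surely. The *label* is the first survivor in the ordering.
4. The next $h_0$ actions are recorded as signs $z_1,\dots,z_k$. The resulting state, reached at time $t_0+h_0+2$, is absorbing.

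Actions are converted to signs by fixed surjections.

In stage 3, each type's kernel is at most $\rho$ times the kernel under which every living element survives with probability $1/\rho$. All other transitions are shared. So the spread is at most $\rho$.

Under type $u$, the label is independent of $x$ and unaffected by the actions. It equals $u$ with a probability $\alpha$ that is the same for all $u$. By Jensen's inequality,
$$\alpha=\mathbf E\frac1{\#\text{survivors}}\ge\frac1{1+(n-1)\rho^{-t_0}}\ge\frac1{2\xi}.$$

*Rewards.* A task $M(u,i,j,y,y')$, with $i\in[k]$, $j\in[m]$ and $y,y'\in[J]$, has dynamics of type $u$. Its reward is the sum of two parts:

- $r_1$ in each absorbing state where the label is $u$ and $z_i=x_{j,y}$;
- $r_2$ at every time from $2$ onward, if $z_0=x_{0,y'}$.

Choose $r_1$ and $r_2$ so that
$$r_1\alpha\gamma^{t_0+h_0+2}=2(\eta+\Delta),\qquad r_2\gamma^2=2(\epsilon-\eta).$$
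We have $\gamma^H\ge1/4$, so $\gamma^{h_0+2}\ge1/32$. With (10), this gives $r_1\le256\eta\xi\gamma^{-t_0}\le1/2$. Also $r_2\le8\epsilon\le1/2$.

An optimal policy copies both signs correctly. The loss of a policy $\pi$ is therefore
$$(\eta+\Delta)(1-\kappa_\pi)+(\epsilon-\eta)(1-\kappa'_\pi), \tag{11}$$
where
$$\kappa_\pi=\mathbf E^\pi[z_ix_{j,y}\mid\text{label}=u],\qquad\kappa_\pi'=\mathbf E^\pi[z_0x_{0,y'}].$$

*The task distribution.* For each of the $N$ indices $\iota=(g,u,i,j)\in[K]\times[n]\times[k]\times[m]$, draw $\sigma(\iota)\in[J]$ independently and uniformly.

Under $\nu_\sigma$, with probability $1-4p$ the task has type $1$ and zero rewards. Otherwise it is *active*: it equals $M(u,i,j,\sigma(\iota),y')$ for uniform $\iota$ and $y'$. The family is the support of $\nu_\sigma$.

*The family is coverable.* For each $g\in[K]$, take an option that starts at $s_0$ and never terminates. It plays $z_0=1$. On seeing label $u$, it plays
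$$z_i=\operatorname{sign}\sum_{j=1}^mx_{j,\sigma(g,u,i,j)}\qquad(i\in[k]).$$
On an active task with first index $g$, this option has $\kappa'=0$ and $\kappa=\mathbf E|S_m|/m$, where $S_m$ is a sum of $m$ independent uniform signs.

If $m=1$, then $\kappa=1$. Otherwise, Hölder's inequality gives
$$\mathbf E|S_m|\ge\frac{(\mathbf ES_m^2)^{3/2}}{(\mathbf ES_m^4)^{1/2}}\ge\sqrt{m/3},$$
so $\kappa\ge1/\sqrt{3m}\ge2\Delta/\eta$. In both cases $(\eta+\Delta)\kappa\ge2\Delta$. Hence (11) is at most $\epsilon-\Delta=\epsilon_0$.

*The learner fails.* Let $\mathcal O$ be the returned library. It has at most $K'$ hubs, every state other than $s_0$ determines $x$, and $s_0$ is never revisited. The first option therefore terminates with probability at most $K'2^{-J}<\Delta/3$. Consequently, on each task, $\ell_M(\mathcal O)$ is at least the least loss of the policies $\pi_o$, $o\in\mathcal O$, minus $\Delta/3$.

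Draw a new active task. Its index $\iota$ occurred in training with probability at most $4pT/N\le1/8$. If it did not, then $y=\sigma(\iota)$ and $y'$ are uniform and independent of $(\mathcal O,\iota)$.

The signs $x_{j,y}$ are orthonormal, including after conditioning on the label. By Bessel's inequality, for fixed $\pi$ and $\iota$, at most $9/\Delta^2$ values of $y$ have $\kappa_\pi>\Delta/3$. The same holds for $y'$ and $\kappa'_\pi$.

Except with probability $18K'/(J\Delta^2)\le1/8$, both correlations are thus at most $\Delta/3$ for every $\pi_o$. In that case (11) gives
$$\ell_M(\mathcal O)\ge(\epsilon+\Delta)(1-\Delta/3)-\Delta/3>\epsilon .$$

So the expected fraction of active tasks with loss at most $\epsilon$ is at most $1/4$. By Markov's inequality, with probability at least $2/3$ this fraction is below $3/4$, and the failing tasks then have measure greater than $4p\cdot\frac14=p$. This holds on average over $\sigma$, and hence for some $\sigma$. □

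### 10.2. Proof of Proposition 1

Take a deterministic $4$-ary tree of depth $h_0=\lceil H\rceil$ with absorbing leaves. At each internal node, independently mark a uniformly random pair of actions. A task pays $1$ at a single leaf, chosen uniformly among the $2^{h_0}$ leaves reached by marked actions. Two one-step options, playing the first and the second marked action at each node, have zero loss.

The parent of a new task's leaf is uniform among $2^{h_0-1}$ nodes. With probability at least $3/4$, it differs from the parents in all training tasks. In that case, given the training data and the parent, the required last action is uniform among the four actions.

Two options can play at most two actions at that node. So with overall probability at least $3/8$ the leaf is unreachable, and the loss is $\gamma^{h_0}\ge1/8$. □
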